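# Projective Splitting with Forward Steps Does Not Require Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Eckstein proved that projective splitting with two forward steps and a backtracking linesearch converges for continuous monotone operators on finite-dimensional spaces. We prove weak convergence of the same algorithm in arbitrary Hilbert spaces, assuming neither uniform continuity nor boundedness on bounded sets. The proof needs one coupling condition, which is vacuous in their setting and can be arranged for every problem by duplicating variables. Counterexamples show that this condition cannot be dropped, even for a $C^\infty$ operator, and that continuity cannot be relaxed to norm-to-weak continuity.

## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces, let $G_i:\mathcal H_0\to\mathcal H_i$ be bounded linear maps, and let $T_i$ be a maximal monotone operator on $\mathcal H_i$. We seek $z\in\mathcal H_0$ with
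$$0\in\sum_{i=1}^n G_i^*T_i(G_iz).\tag{1}$$
The operators indexed by a set $\mathcal I_F\subseteq\{1,\dots,n\}$ are continuous and everywhere defined, and are accessed only by evaluation. An important instance is the optimality condition of the convex program
$$\min_{z\in\mathcal H_0}\ \sum_{i=1}^n f_i(G_iz),\tag{2}$$
with $f_i$ Fréchet differentiable for $i\in\mathcal I_F$.

Projective splitting solves (1) by projecting onto half-spaces built from one point in the graph of each $T_i$. It is due to Eckstein and Svaiter [11, 12]. Linear compositions were added in [1], and asynchronous block-iterative operation in [9, 10]. Johnstone and Eckstein [16] showed that two forward steps can replace the resolvent of a Lipschitz operator. Later variants exploit cocoercivity or additional smoothness [15, 18], or admit other resolvent errors [17].

The closest earlier result is [14, Theorem 1]. It gives weak convergence of the two-forward-step method with backtracking when the forward operators are continuous and act on *finite-dimensional* spaces. A remark there covers infinite dimension for operators that are uniformly continuous on bounded sets.

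Similar restrictions recur for other linesearch methods. Tseng's method [24] assumes a uniform form of continuity along weakly convergent sequences. The recent forward-reflected-backward theorem [19, Theorem 4.5] assumes uniform continuity on weakly compact sets, unless the stepsizes stay away from zero. Such uniformity also appears for minimization in [22], and the anchored method of [23] is set in $\mathbb R^n$. See also [2] for primal-dual linesearches, and [4] for subgradient-type splitting based on averaging.

This paper removes the restriction for projective splitting. The difficulty is that a continuous monotone operator on a Hilbert space need not be uniformly continuous, or even bounded, on a ball. Our results all concern the algorithm of [14], including its asynchronous and inexact features.

- Theorem 1 proves weak convergence of the full primal-dual sequence in arbitrary Hilbert spaces under a coupling condition, Assumption 5. It contains [14, Theorem 1] and the remark following it.
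- Corollary 1 shows that the condition holds once the forward operators receive their own copies of their arguments. Thus every problem (1) with a solution can be solved under continuity alone. The linesearch may then also resume from its last accepted stepsize, which [14] does not allow even in finite dimension.
- Theorem 2 needs neither the condition nor the copies. It gives an ergodic result in general, and weak convergence of the primal iterates for (2).
- Theorem 3 shows that the dimension hypothesis cannot simply be deleted from [14]. Proposition 1 shows that norm-to-weak continuity is insufficient.

For operators not covered by [14], one conclusion is weaker: their auxiliary graph points are shown to converge only after discarding iterations of finite total step length.

The proof uses the projection multipliers as a clock. If the total time is finite, the iterates converge strongly and continuity at the limit suffices. If it is infinite, we average over time windows of fixed length. This approach borrows from the asymptotic theory of contractions: Bruck's use of integrable dissipation [7], weak asymptotic regularity [8], and stepsize-weighted averaging [20]; see the survey [21]. Duplicating variables is a standard modeling device [5]. What is new is that it restores convergence here.

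Section 2 fixes notation, and Section 3 states the algorithm, the assumptions, and the basic estimates. Section 4 proves convergence, and Section 5 gives the counterexamples.

## 2 Notation and Background

Following [14], we take $\mathcal H_n=\mathcal H_0$ and $G_n=I$, which can be arranged by appending a zero operator. Let $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$. For a fixed $\gamma>0$, a point $p=(z,w_1,\dots,w_{n-1})$ has norm given by $\|p\|^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2$. We always write
$$w_n=-\sum_{i<n}G_i^*w_i,\qquad\text{so that}\qquad\sum_{i=1}^nG_i^*w_i=0.\tag{3}$$
The extended solution set is
$$\mathcal S=\{p\in\boldsymbol{\mathcal H}: w_i\in T_i(G_iz),\ i=1,\dots,n\}.\tag{4}$$
The first components of its elements are exactly the solutions of (1).

For an index set $\mathcal J$, put $w_{\mathcal J}=(w_i)_{i\in\mathcal J}$ and $G_{\mathcal J}z=(G_iz)_{i\in\mathcal J}$. Then $G_{\mathcal J}^*w_{\mathcal J}=\sum_{i\in\mathcal J}G_i^*w_i$. An empty product of spaces is $\{0\}$.

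Continuity means norm-to-norm continuity, and $\rightharpoonup$ denotes weak convergence. An operator is *strongly monotone* if $\langle x-x',y-y'\rangle\ge\mu\|x-x'\|^2$ on its graph for some $\mu>0$. The normal cone operator $N_{\{0\}}$ has this property, because its domain is a single point.

We use two standard facts [3, Chapter 20 and Lemma 2.47].

**(F1)** A continuous, monotone, everywhere defined operator is maximal monotone. So is a finite Cartesian product of maximal monotone operators. The graph of a maximal monotone operator is sequentially closed in the strong $\times$ weak topology.

**(F2)** Suppose that $\mathcal S\neq\emptyset$ and that $\|p^k-q\|$ converges for every $q\in\mathcal S$. Then $\langle p^k,q-q'\rangle$ converges for all $q,q'\in\mathcal S$. If also every weak cluster point of $\{p^k\}$ lies in $\mathcal S$, then $\{p^k\}$ converges weakly to a point of $\mathcal S$.

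## 3 Algorithm, Standing Assumptions, and Basic Estimates

Let $\mathcal I_B=\{1,\dots,n\}\setminus\mathcal I_F$. The following is the algorithm of [14].

**Algorithm 1.** Choose $p^1\in\boldsymbol{\mathcal H}$, arbitrary pairs $(x_i^0,y_i^0)$, $\Delta>0$, $\nu\in(0,1)$, and $0<\underline\beta\le\overline\beta<2$. For $k=1,2,\dots$:

1. Choose an active set $I_k\subseteq\{1,\dots,n\}$. For $i\notin I_k$, keep $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.

2. For each $i\in I_k$, choose $d(i,k)\in\{1,\dots,k\}$ and a stepsize $\rho>0$. Put $\theta=G_iz^{d(i,k)}$ and $\omega=w_i^{d(i,k)}$, and obtain $(x_i^k,y_i^k)=(x,y)$ as follows.
   - If $i\in\mathcal I_B$, take a backward step with error $e$:
   $$y\in T_ix,\qquad x+\rho y=\theta+\rho\omega+e.\tag{5}$$
   - If $i\in\mathcal I_F$, let $\hat\rho$ be the first of $\rho,\nu\rho,\nu^2\rho,\dots$ for which $x=\theta-\hat\rho(T_i\theta-\omega)$ and $y=T_ix$ satisfy
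   $$\langle\theta-x,y-\omega\rangle\ge\Delta\|\theta-x\|^2.\tag{6}$$

3. Set $u_i^k=x_i^k-G_ix_n^k$ for $i<n$, and
$$v^k=\sum_{i=1}^nG_i^*y_i^k,\qquad \pi_k=\gamma^{-1}\|v^k\|^2+\sum_{i<n}\|u_i^k\|^2,\qquad \phi_k=\sum_{i=1}^n\langle G_iz^k-x_i^k,y_i^k-w_i^k\rangle.$$

4. If $\pi_k>0$, choose $\beta_k\in[\underline\beta,\overline\beta]$ and set $\alpha_k=\beta_k\phi_k^+/\pi_k$, where $\phi_k^+=\max\{\phi_k,0\}$. If $\pi_k=0$ and every index has been active, stop and return $(x_n^k,y_1^k,\dots,y_{n-1}^k)$. In the remaining case set $\alpha_k=0$.

5. Set $z^{k+1}=z^k-\gamma^{-1}\alpha_kv^k$ and $w_i^{k+1}=w_i^k-\alpha_ku_i^k$ for $i<n$.

By (3), the function
$$\varphi_k(p)=\sum_{i=1}^n\langle G_iz-x_i^k,y_i^k-w_i\rangle\tag{7}$$
is affine, with gradient $\nabla\varphi_k=(\gamma^{-1}v^k,u_1^k,\dots,u_{n-1}^k)$. Thus $\phi_k=\varphi_k(p^k)$, $\pi_k=\|\nabla\varphi_k\|^2$, and $p^{k+1}=p^k-\alpha_k\nabla\varphi_k$.

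**Assumption 1.** For $i\in\mathcal I_B$, $T_i$ is maximal monotone. For $i\in\mathcal I_F$, $T_i:\mathcal H_i\to\mathcal H_i$ is monotone and continuous. The set $\mathcal S$ is nonempty.

Fix a set $\mathcal R\subseteq\mathcal I_F$ of *rough* indices such that $T_i$ is uniformly continuous on bounded sets for every $i\in\mathcal I_F\setminus\mathcal R$. The choice $\mathcal R=\mathcal I_F$ is always allowed. In the setting of [14] one can take $\mathcal R=\emptyset$.

**Assumption 2.** There are integers $M\ge1$ and $D\ge0$ such that each index is active at least once in any $M$ consecutive iterations, and $k-d(i,k)\le D$ whenever $i\in I_k$.

**Assumption 3.** For some $\sigma\in[0,1)$, every backward step satisfies
$$\langle\theta-x,e\rangle\ge-\sigma\|\theta-x\|^2,\qquad\langle e,y-\omega\rangle\le\rho\sigma\|y-\omega\|^2.\tag{8}$$

**Assumption 4.** There are $0<\underline\rho\le\overline\rho<\infty$ with the following properties. Every stepsize $\rho$ chosen in step 2 is at most $\overline\rho$. For $i\notin\mathcal R$, it is at least $\underline\rho$. For $i\in\mathcal R$, it is at least the smaller of $\underline\rho$ and the stepsize accepted at the previous activation of $i$, if there was one.

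Assumptions 1–4 are in force until the end of Section 4. They follow from those of [14], which also require bounded errors.

**Lemma 1.** *Let $i\in\mathcal I_F$.*

*(a) If the trial point $\tilde x=\theta-r(T_i\theta-\omega)$, $r>0$, fails (6), then*
$$\|T_i\theta-\omega\|<\|T_i\tilde x-T_i\theta\|+\Delta\|\tilde x-\theta\|.\tag{9}$$

*(b) If $T_i\bar\theta\ne\bar\omega$, there is $\rho_0>0$ such that every $r\in(0,\rho_0]$ passes (6) for all $(\theta,\omega)$ in a neighborhood of $(\bar\theta,\bar\omega)$.*

*(c) Every linesearch terminates.*

*Proof.* Put $\zeta=T_i\theta-\omega$. If $\zeta=0$, every trial passes. Failure therefore gives $\zeta\neq0$ and
$$\|\zeta\|^2-\|\zeta\|\,\|T_i\tilde x-T_i\theta\|\le\langle\zeta,T_i\tilde x-\omega\rangle<\Delta r\|\zeta\|^2,$$
which yields (9). As $(\theta,\omega,r)\to(\bar\theta,\bar\omega,0)$, the left side of (9) tends to $\|T_i\bar\theta-\bar\omega\|$ and the right side tends to zero. This proves (b), and (c) follows. ∎

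If the algorithm stops, then $x_i^k=G_ix_n^k$, $y_i^k\in T_ix_i^k$, and $\sum_iG_i^*y_i^k=0$. The returned point therefore lies in $\mathcal S$. In the remaining lemmas we assume that the algorithm does not stop, and we consider only $k\ge M$.

Let $\theta_i^k,\omega_i^k,\hat\rho_i^k$ be the values from the latest activation of $i$ up to iteration $k$. Fix $p^*\in\mathcal S$, put $x_i^*=G_iz^*$, and define
$$g_{ik}=\langle x_i^k-x_i^*,y_i^k-w_i^*\rangle\ge0,\qquad g_k=\sum_ig_{ik},\qquad h_k=\phi_k^++g_k,$$
$$\psi_{ik}=\langle\theta_i^k-x_i^k,y_i^k-\omega_i^k\rangle,\qquad\psi_k=\sum_i\psi_{ik},$$
$$\delta_k=\max_i\big(\|G_iz^k-\theta_i^k\|+\|w_i^k-\omega_i^k\|\big),\qquad N_k=1+\sum_i\big(\|x_i^k\|+\|y_i^k\|\big).$$
The letter $C$ denotes a constant independent of $k$, which may change between occurrences. Note that $\|\nabla\varphi_k\|\le CN_k$.

The next two lemmas are mostly the standard estimates of [10, 14, 16]. It will be important to retain the term $g_k$ in the first one.

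**Lemma 2.** *The sequence $\|p^k-p^*\|$ is nonincreasing, $\sum_k\alpha_kh_k<\infty$, $p^{k+1}-p^k\to0$, and $\delta_k\to0$.*

*Proof.* Since $\varphi_k(p^*)=-g_k$, we have $\langle p^k-p^*,\nabla\varphi_k\rangle=\phi_k+g_k$. Also $\|p^{k+1}-p^k\|^2=\beta_k\alpha_k\phi_k^+$. Hence
$$\|p^{k+1}-p^*\|^2=\|p^k-p^*\|^2-(2-\beta_k)\alpha_k\phi_k^+-2\alpha_kg_k,$$
and the first three claims follow. The last holds because $(\theta_i^k,\omega_i^k)=(G_iz^l,w_i^l)$ for some $l$ with $k-M-D<l\le k$. ∎

**Lemma 3.** *There is $c>0$ such that*
$$\psi_{ik}\ge c\|\theta_i^k-x_i^k\|^2\ \ (i\in\mathcal I_F),\qquad\psi_{ik}\ge c\big(\|\theta_i^k-x_i^k\|^2+\|y_i^k-\omega_i^k\|^2\big)\ \ (i\in\mathcal I_B).\tag{10}$$
*For $i\in\mathcal I_B$ and every $(a,b)$ in the graph of $T_i$,*
$$\|\theta_i^k-x_i^k\|+\|y_i^k-\omega_i^k\|\le C\big(\|\theta_i^k-a\|+\|\omega_i^k-b\|\big),\tag{11}$$
*with $C$ independent of $(a,b)$. Finally,*
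$$|\phi_k-\psi_k|\le C\delta_kN_k.\tag{12}$$

*Proof.* For forward steps, (10) is (6). For backward steps, (5) and (8) give
$$\psi_{ik}\ge(1-\sigma)\overline\rho^{\,-1}\|\theta_i^k-x_i^k\|^2,\qquad\psi_{ik}\ge(1-\sigma)\underline\rho\,\|y_i^k-\omega_i^k\|^2.$$
Averaging these proves (10).

Let $r$ be the left side of (11), and let $d$ be the sum in parentheses on its right side. By monotonicity,
$$0\le\langle x_i^k-a,y_i^k-b\rangle\le-\psi_{ik}+rd+d^2\le-\tfrac c2r^2+rd+d^2.$$
Thus $r\le Cd$.

Finally, (12) follows from the boundedness of $\{p^k\}$ and the identity
$$\phi_k-\psi_k=\sum_i\Big(\langle G_iz^k-\theta_i^k,y_i^k-w_i^k\rangle+\langle\theta_i^k-x_i^k,\omega_i^k-w_i^k\rangle\Big).\qquad∎$$

## 4 Weak Convergence in Arbitrary Hilbert Spaces

In [14], compactness shows that $N_k$ is bounded. The following estimate replaces that argument. It rests on a classical consequence of local boundedness for monotone operators; see [6].

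**Lemma 4.** *For all $k\ge M$,*
$$N_k\le C(1+h_k),\qquad\psi_k\le h_k+C\delta_k(1+h_k),\qquad\|p^{k+1}-p^k\|\le C\alpha_k(1+h_k).\tag{13}$$

*Proof.* Let $i\in\mathcal I_F$. Choose $r>0$ so that $\|T_i(x_i^*+d)-w_i^*\|\le1$ whenever $\|d\|\le r$. For such $d$, expanding $\langle x_i^k-x_i^*-d,\,y_i^k-T_i(x_i^*+d)\rangle\ge0$ gives
$$\langle d,y_i^k-w_i^*\rangle\le g_{ik}+\|x_i^k-x_i^*\|+r.$$
The supremum of the left side over $\|d\|\le r$ is $r\|y_i^k-w_i^*\|$.

By (10), $\|x_i^k\|\le C(1+\psi_k)$ for all $i$, and $\|y_i^k\|\le C(1+\psi_k)$ for $i\in\mathcal I_B$. Combining these bounds and then using (12),
$$N_k\le C(1+g_k+\psi_k)\le C(1+h_k)+C\delta_kN_k.$$
Since $\delta_k\to0$, the last term can be absorbed into the left side for large $k$. Enlarging $C$ covers the finitely many other indices. This proves the first inequality. The other two follow from (12) and $\|\nabla\varphi_k\|\le CN_k$. ∎

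**Lemma 5.** *If $\sum_k\alpha_k<\infty$, then $p^k$ converges strongly to some $\bar p\in\mathcal S$. Moreover $x_i^k\to G_i\bar z$ and $y_i^k\to\bar w_i$ for all $i$.*

*Proof.* Lemmas 2 and 4 give $\sum_k\|p^{k+1}-p^k\|<\infty$. Hence $p^k\to\bar p$ for some $\bar p$, and $(\theta_i^k,\omega_i^k)\to(G_i\bar z,\bar w_i)$.

For $i\in\mathcal I_F$, the vectors $T_i\theta_i^k-\omega_i^k$ converge and $\hat\rho_i^k\le\overline\rho$. So $\{x_i^k\}$ is relatively compact, and $\{y_i^k\}$ is bounded by continuity. For $i\in\mathcal I_B$, both sequences are bounded by (11) with $(a,b)=(x_i^*,w_i^*)$. Thus $N_k$ and $\pi_k$ are bounded, and $\phi_k^+=\alpha_k\pi_k/\beta_k\to0$.

By (12), $\psi_k\to0$. By (10), $x_i^k\to G_i\bar z$ for all $i$, and $y_i^k\to\bar w_i$ for $i\in\mathcal I_B$.

Suppose that $T_iG_i\bar z\ne\bar w_i$ for some $i\in\mathcal I_F$. By Lemma 1(b), every sufficiently late activation of $i$ accepts a stepsize $\hat\rho\ge\min\{\rho,\nu\rho_0\}$. Assumption 4 and induction over the activations give $\inf_k\hat\rho_i^k>0$. This contradicts
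$$\hat\rho_i^k\|T_i\theta_i^k-\omega_i^k\|=\|\theta_i^k-x_i^k\|\to0.$$
Hence $y_i^k=T_ix_i^k\to\bar w_i$ for $i\in\mathcal I_F$ as well. Closedness of the graphs gives $\bar p\in\mathcal S$. ∎

We turn to the case $\sum_k\alpha_k=\infty$. Put $t_k=\sum_{j=M}^{k-1}\alpha_j$. To any sequence $\{f^k\}$ associate the step function on $[0,\infty)$ given by
$$f(t)=f^k\qquad(t_k\le t<t_{k+1}).$$
Then $\int_0^\infty h<\infty$. Also $p(t_k)=p^k$ for every $k$, because an iteration with $\alpha_k=0$ does not move the iterate.

For $t\in[t_k,t_{k+1})$, the point $p^M-\int_0^t\nabla\varphi$ is within $\|p^{k+1}-p^k\|$ of $p(t)$. Therefore, uniformly in $\tau\ge0$,
$$p(t+\tau)-p(t)=-\int_t^{t+\tau}\nabla\varphi(s)\,ds+o(1)\qquad(t\to\infty).\tag{14}$$

Call $f$ *negligible* if $\int_t^{t+1}\|f(s)\|\,ds\to0$ as $t\to\infty$. The function $h$ is negligible, as is any sequence tending to zero.

**Lemma 6.** *Suppose $\sum_k\alpha_k=\infty$.*

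*(a) For every $i$, the function $x_i-G_iz$ is negligible.*

*(b) For $i\notin\mathcal R$, we have $x_i^k-G_iz^k\to0$ and $y_i^k-w_i^k\to0$.*

*(c) If $T_i$ is strongly monotone, then $G_iz^k\to x_i^*$.*

*Proof.* By (13), $\psi$ is negligible. By (10) and the Cauchy–Schwarz inequality, so is $x_i-\theta_i$. Since $\delta_k\to0$, (a) follows.

Next we show that every late iterate is close to one at which $h$ is small. Put $\epsilon_k=(1/k+\int_{t_k}^\infty h)^{1/2}$, so $\epsilon_k\to0$. There is $s\in[t_k,t_k+\epsilon_k]$ with $h(s)\le\epsilon_k$. Let $m=m(k)\ge k$ satisfy $t_m\le s<t_{m+1}$. By (13),
$$h_m\le\epsilon_k,\qquad\|p^m-p^k\|\le C\int_{t_k}^{t_m}(1+h)\le C(\epsilon_k+\epsilon_k^2).$$
Hence $\psi_m\to0$ as $k\to\infty$, and (10) gives $x_i^m-\theta_i^m\to0$ for every $i$. In particular, $x_i^m-G_iz^k\to0$.

If $T_i$ is strongly monotone, then $\mu\|x_i^m-x_i^*\|^2\le g_{im}\le h_m\to0$. This proves (c).

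For (b), we first claim that $y_i^m-\omega_i^m\to0$ when $i\notin\mathcal R$. For $i\in\mathcal I_B$, this follows from (10). For $i\in\mathcal I_F\setminus\mathcal R$, there are two possibilities.

- The first trial was accepted. Then $\|T_i\theta_i^m-\omega_i^m\|\le\|x_i^m-\theta_i^m\|/\underline\rho$.
- The point $\tilde x=\theta_i^m+(x_i^m-\theta_i^m)/\nu$ was rejected. Then (9) applies to it.

Uniform continuity on bounded sets gives $T_i\theta_i^m-\omega_i^m\to0$ in both cases, and then the claim.

Thus, for $i\notin\mathcal R$, the graph point $(x_i^m,y_i^m)$ is within $o(1)$ of $(\theta_i^k,\omega_i^k)$. For $i\in\mathcal I_B$, (b) now follows from (11). For $i\in\mathcal I_F\setminus\mathcal R$,
$$T_i\theta_i^k-\omega_i^k=(T_i\theta_i^k-T_ix_i^m)+(y_i^m-\omega_i^k)\to0.$$
Since $\hat\rho_i^k\le\overline\rho$, we get $x_i^k-\theta_i^k\to0$. Uniform continuity then gives $y_i^k-\omega_i^k\to0$, and (b) follows because $\delta_k\to0$. ∎

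We record two consequences. By Lemma 6(a), each $u_i=(x_i-G_iz)-G_i(x_n-z)$ is negligible. So (14) and (3) give, uniformly for $\tau$ in bounded intervals,
$$w_i(t+\tau)-w_i(t)\to0\qquad(t\to\infty,\ i=1,\dots,n).\tag{15}$$
By (3) and Lemma 6(b), $v^k=G_{\mathcal R}^*(y_{\mathcal R}^k-w_{\mathcal R}^k)+o(1)$. So for each fixed $\tau\ge0$,
$$\gamma\big(z(t+\tau)-z(t)\big)=-G_{\mathcal R}^*Y(t,\tau)+o(1),\qquad Y(t,\tau):=\int_t^{t+\tau}(y_{\mathcal R}-w_{\mathcal R})(s)\,ds.\tag{16}$$
By (13), $Y(t,\tau)$ is bounded in $t$.

The next lemma identifies solutions from averages, without requiring $y_i^k-w_i^k\to0$.

**Lemma 7.** *Suppose $\sum_k\alpha_k=\infty$. Let $J_m\subset[0,\infty)$ be compact intervals of length at least one whose right endpoints tend to infinity. Write $[f]_m$ for the mean of $f$ over $J_m$. If*
$$[z]_m\rightharpoonup\bar z,\qquad[y_i]_m\rightharpoonup\bar y_i\ \ (i=1,\dots,n),\qquad\sum_iG_i^*\bar y_i=0,$$
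*then $(\bar z,\bar y_1,\dots,\bar y_{n-1})\in\mathcal S$.*

*Proof.* If $f$ is negligible, then $[f]_m\to0$. Indeed, suppose $\int_t^{t+1}\|f\|\le\epsilon$ for $t\ge t'$. The part of $J_m$ beyond $t'$ contributes at most $2\epsilon$ to the mean. The part before $t'$ contributes $o(1)$, since the lengths of the intervals meeting $[0,t']$ tend to infinity. In particular, $[h]_m\to0$ and $[x_i]_m\rightharpoonup G_i\bar z$.

Take $(a_i,b_i)$ in the graph of $T_i$. The function
$$L_i(x,y)=\langle x-a_i,y-b_i\rangle-\langle x-x_i^*,y-w_i^*\rangle$$
is continuous and affine, because the terms $\langle x,y\rangle$ cancel. By monotonicity,
$$L_i(x_i^k,y_i^k)\ge-h_k.\tag{17}$$
Taking means and weak limits gives $L_i(G_i\bar z,\bar y_i)\ge0$. Summing over $i$,
$$\sum_i\langle G_i\bar z-a_i,\bar y_i-b_i\rangle\ge\Big\langle\bar z-z^*,\sum_iG_i^*(\bar y_i-w_i^*)\Big\rangle=0.$$
The product of the $T_i$ is maximal monotone by (F1). Hence $\bar y_i\in T_i(G_i\bar z)$ for all $i$. ∎

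We can now state the coupling condition and the main result.

**Assumption 5.** There is a set $\mathcal P\subseteq\{1,\dots,n\}$ such that $T_i$ is strongly monotone for each $i\in\mathcal P$ and $G_{\mathcal P}G_{\mathcal R}^*$ is injective.

When $\mathcal R=\emptyset$, this holds with $\mathcal P=\emptyset$. The set $\mathcal P$ may consist entirely of equality constraints, so the condition does not require (1) to be strongly monotone or uniquely solvable.

**Theorem 1.** *Let Assumptions 1–5 hold, with $\mathcal H_0,\dots,\mathcal H_n$ arbitrary real Hilbert spaces. Either Algorithm 1 stops and returns a point of $\mathcal S$, or $p^k\rightharpoonup\bar p$ for some $\bar p\in\mathcal S$. In the second case,*
$$x_i^k\rightharpoonup G_i\bar z,\qquad y_i^k\rightharpoonup\bar w_i\tag{18}$$
*for every $i\notin\mathcal R$. For $i\in\mathcal R$, (18) holds along an infinite set $K$ of iterations satisfying*
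$$\sum_{k\notin K}\big(\alpha_k+\|p^{k+1}-p^k\|\big)<\infty.$$

*Proof.* Finite termination was treated in Section 3, and Lemma 5 covers $\sum_k\alpha_k<\infty$. Assume $\sum_k\alpha_k=\infty$.

Fix $\tau\ge0$ and apply $G_{\mathcal P}$ to (16). By Lemma 6(c),
$$G_{\mathcal P}G_{\mathcal R}^*Y(t,\tau)\to0\qquad(t\to\infty).$$
Every weak cluster point of the bounded family $Y(t,\tau)$, as $t\to\infty$, therefore lies in the kernel of an injective map. Hence $Y(t,\tau)\rightharpoonup0$. By (15) and (16),
$$p(t+\tau)-p(t)\rightharpoonup0\qquad\text{for each }\tau\ge0.\tag{19}$$

Let $p^{k_m}\rightharpoonup\bar p$ along a subsequence, and take $J_m=[t_{k_m},t_{k_m}+1]$. Test (19) against a fixed vector and integrate over $\tau\in[0,1]$. Dominated convergence gives $[p]_m\rightharpoonup\bar p$.

For $i\notin\mathcal R$, Lemma 6(b) gives $[y_i-w_i]_m\to0$. For the rough indices,
$$[y_{\mathcal R}-w_{\mathcal R}]_m=Y(t_{k_m},1)\rightharpoonup0.$$
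So $[y_i]_m\rightharpoonup\bar w_i$ for every $i$. Lemma 7 and (3) show that $\bar p\in\mathcal S$. By Lemma 2 and (F2), the whole sequence converges weakly to $\bar p$. Lemma 6(b) then gives (18) for $i\notin\mathcal R$.

For the last assertion, take $p^*=\bar p$ in the definition of $h_k$. Since $\sum_k\alpha_kh_k<\infty$, there are positive numbers $\eta_k\to0$ with $\sum_k\alpha_kh_k/\eta_k<\infty$. Let $K=\{k\ge M:h_k\le\eta_k\}$. Then $\sum_{k\notin K}\alpha_k<\infty$, so $K$ is infinite. By (13), $\sum_{k\notin K}\|p^{k+1}-p^k\|<\infty$.

Along $K$, (10) and (13) show that $x_i^k\rightharpoonup G_i\bar z=x_i^*$ and that $y_i^k$ is bounded. Let $i\in\mathcal R$, and let $y$ be a weak cluster point of $\{y_i^k\}_{k\in K}$. Passing to the limit in (17) gives $\langle x_i^*-a_i,y-b_i\rangle\ge0$ for all $(a_i,b_i)$ in the graph of $T_i$. By maximality, $y=T_ix_i^*=\bar w_i$. ∎

Every problem (1) has an equivalent form satisfying Assumption 5. Take as primal variable
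$$\hat z=(z,s)\in\mathcal H_0\times\prod_{i\in\mathcal R}\mathcal H_i.$$
Keep $T_1,\dots,T_n$, add the backward operators $T_{n+1}=N_{\{0\}}$ and $T_{n+2}=0$, and set
$$\hat G_i\hat z=\begin{cases}G_iz,&i\le n,\ i\notin\mathcal R,\\ s_i,&i\in\mathcal R,\end{cases}\qquad\hat G_{n+1}\hat z=G_{\mathcal R}z-s,\qquad\hat G_{n+2}=I.\tag{20}$$
The two added backward steps are explicit. They return $(0,\omega+\theta/\rho)$ and $(\theta+\rho\omega,0)$, respectively.

**Corollary 1.** *Let problem (1) satisfy Assumption 1. Apply Algorithm 1 to the formulation (20), subject to Assumptions 2–4. Then all conclusions of Theorem 1 hold for that formulation. In particular, either the algorithm stops with a solution, or $(z^k,w_1^k,\dots,w_{n-1}^k)$ converges weakly to a point of the original set $\mathcal S$.*

*Proof.* The conditions defining the new extended solution set are $w_{n+2}=0$, $s=G_{\mathcal R}z$, $w_{n+1}=w_{\mathcal R}$, and
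$$\sum_{i\le n}G_i^*w_i=0,\qquad w_i\in T_i(G_iz)\quad(i\le n).$$
This set is therefore nonempty and projects onto $\mathcal S$. Since $\hat G_{n+1}\hat G_{\mathcal R}^*=-I$, Assumption 5 holds with $\mathcal P=\{n+1\}$. ∎

With $\mathcal R=\mathcal I_F$, Corollary 1 allows every linesearch to start from the previously accepted stepsize. In that case $N$ activations of a forward operator cost at most $2N+\log_{1/\nu}(\rho_{\rm first}/\hat\rho_{\rm last})$ evaluations in total.

We next describe what remains true without Assumption 5. Lemma 5 did not use it, so only the case $\sum_k\alpha_k=\infty$ is left.

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that Algorithm 1 does not stop and that $\sum_k\alpha_k=\infty$.*

*(a) Put $\tilde p^k=t_k^{-1}\sum_{j=M}^{k-1}\alpha_jp^j$ for large $k$. Every weak cluster point of the primal components $\tilde z^k$ solves (1). If $G_{\mathcal R}^*$ is injective, then $\tilde p^k$ converges weakly to a point of $\mathcal S$.*

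*(b) If $T_i$ is the gradient of a convex function for each $i\in\mathcal R$, then $z^k$ converges weakly to a solution of (1).*

*Proof.* (a) Use the intervals $[0,t_k]$. The means of $y_i$ are bounded by (13), and the mean of $v$ is $\gamma(z^M-z^k)/t_k\to0$. Any subsequence has a further subsequence along which $\tilde p^k\rightharpoonup\bar p$ and the means of each $y_i$ converge weakly to some $\bar y_i$. Then $\sum_iG_i^*\bar y_i=0$, and Lemma 7 shows that $\bar z$ solves (1).

Lemma 6(b) gives $\bar y_i=\bar w_i$ for $i\notin\mathcal R$, so $G_{\mathcal R}^*(\bar y_{\mathcal R}-\bar w_{\mathcal R})=0$. If $G_{\mathcal R}^*$ is injective, it follows that $\bar p\in\mathcal S$. For two such cluster points $\bar p,\bar p'$, the sequence $\langle p^k,\bar p-\bar p'\rangle$ converges by (F2), and so do its weighted averages. This forces $\bar p=\bar p'$.

(b) Let $i\in\mathcal R$. Adding the gradient inequalities around the cycle $x_i^k,\ x_i^*+d,\ x_i^*$ gives
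$$\langle y_i^k-T_i(x_i^*+d),d\rangle\le g_{ik}.$$
Hence, for every $r>0$,
$$\|y_i^k-w_i^*\|\le\frac{h_k}{r}+\sup_{\|d\|\le r}\|T_i(x_i^*+d)-w_i^*\|.$$
The supremum tends to zero with $r$, so $y_{\mathcal R}-w_{\mathcal R}^*$ is negligible. By (15) and (16), for each fixed $\tau$,
$$\gamma\big(z(t+\tau)-z(t)\big)=\tau q(t)+o(1),\qquad q(t):=G_{\mathcal R}^*\big(w_{\mathcal R}(t)-w_{\mathcal R}^*\big).$$
Since $z$ is bounded and $\tau$ can be arbitrarily large, $q(t)\to0$. Thus (19) holds again.

Let $p^{k_m}\rightharpoonup\bar p$ and use the intervals $[t_{k_m},t_{k_m}+1]$. As before, $[p]_m\rightharpoonup\bar p$. Also $[y_i]_m\rightharpoonup\bar y_i$, where $\bar y_i=\bar w_i$ for $i\notin\mathcal R$ and $\bar y_i=w_i^*$ for $i\in\mathcal R$. Since $q(t)\to0$, we have $\sum_iG_i^*\bar y_i=0$. By Lemma 7,
$$Q(\bar p):=(\bar z,\bar y_1,\dots,\bar y_{n-1})\in\mathcal S.$$
For two weak cluster points $\bar p,\bar p'$, (F2) now gives
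$$0=\langle\bar p-\bar p',Q(\bar p)-Q(\bar p')\rangle=\gamma\|\bar z-\bar z'\|^2+\sum_{i<n,\ i\notin\mathcal R}\|\bar w_i-\bar w_i'\|^2.$$
So the bounded sequence $\{z^k\}$ has exactly one weak cluster point, and it solves (1). ∎

A Fréchet differentiable convex function has a continuous gradient [3, Chapter 17]. Lemma 5 and Theorem 2(b) therefore cover problem (2) in every Hilbert space, without reformulation, whenever $\mathcal S\ne\emptyset$.

## 5 Failure of Convergence under Weaker Assumptions

Both examples use $n=1$, $\mathcal I_F=\mathcal R=I_k=\{1\}$, $\gamma=1$, no delays, and constant parameters $\rho$ and $\beta$. Writing $T=T_1$, Algorithm 1 becomes
$$x^k=z^k-\hat\rho_kTz^k,\qquad z^{k+1}=z^k-\beta\,\frac{\langle z^k-x^k,Tx^k\rangle}{\|Tx^k\|^2}\,Tx^k.\tag{21}$$
This is a hyperplane projection method of the kind introduced in [13].

A stepsize $r$ passes (6) at $z$ exactly when
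$$\langle Tz,T(z-rTz)\rangle\ge\Delta r\|Tz\|^2.$$
The left side is nonincreasing in $r$ by monotonicity. Consequently, if $r=\rho\nu^m$ passes and $r/\nu$ fails, the linesearch returns $r$.

**Theorem 3.** *Let $\rho,\Delta>0$ and $\nu\in(0,1)$ be arbitrary, and let $\beta=1$. There are a separable Hilbert space, a monotone $C^\infty$ operator $T$ on it whose only zero is $0$, and a starting point with the following property. The weak cluster points of the sequence $\{z^k\}$ in (21) form a circle that does not contain $0$.*

*Proof.* We first run (21) for a skew linear operator with prescribed, vanishing stepsizes. We then add a convex gradient that vanishes on this trajectory and forces the linesearch to return those stepsizes.

*Step 1: the trajectory.* Let $\mathcal L=L^2([0,1];\mathbb C)$, with variable $\lambda$, and let $\mathcal H=\mathbb C\times\mathcal L$. Both are regarded as real Hilbert spaces. The operator
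$$A(c,F)=(-\mathrm ic,-\mathrm i\lambda F)$$
is skew and injective, and $\|A\|\le1$.

Fix a large integer $m_0$. Let $\{r_k\}$ consist of consecutive blocks indexed by $m\ge m_0$, where block $m$ repeats the value $\rho\nu^m$ exactly $\lceil2/(\rho\nu^m)\rceil$ times. Put $\epsilon=r_1$. We take $m_0$ so large that $\epsilon\le\min\{1,1/\Delta\}$ and that $\epsilon$ is small enough for the estimates below. All $O(\cdot)$ constants depend only on $\nu$.

Each block sums to a number in $[2,3]$. Hence
$$\tau_k:=\sum_{j<k}r_j\to\infty,\qquad\sum_kr_k^2=O(\epsilon).$$

Starting from $z^1=(1,1)$, define $x^k$ and $z^{k+1}$ by (21) with $A$ in place of $T$ and $\hat\rho_k=r_k$. By skewness, $z^{k+1}=z^k-\alpha_kAx^k$, where
$$\alpha_k=\frac{r_k\|Az^k\|^2}{\|Az^k\|^2+r_k^2\|A^2z^k\|^2}\in\Big[\frac{r_k}{1+r_k^2},\,r_k\Big].$$
Thus $z^k=(Z_k(1),Z_k)$ and $x^k=(X_k(1),X_k)$ for polynomials without zeros on $[0,1]$, given by $Z_1=1$ and
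$$X_k=(1+\mathrm ir_k\lambda)Z_k,\qquad Z_{k+1}=Z_k+\mathrm i\alpha_k\lambda X_k=(1+\mathrm i\alpha_k\lambda-\alpha_kr_k\lambda^2)Z_k.\tag{22}$$

The last factor equals $e^{\mathrm ir_k\lambda}(1+O(r_k^2))$. So the functions $e^{-\mathrm i\tau_k\lambda}Z_k$ equal $1+O(\epsilon)$ and converge uniformly to a continuous function $\Pi$. The Riemann–Lebesgue lemma gives $Z_k\rightharpoonup0$ in $\mathcal L$. Since $\tau_k\to\infty$ and $r_k\to0$, the weak cluster points of $z^k$ are exactly the points $(c,0)$ with $|c|=|\Pi(1)|>0$.

*Step 2: separating the points to be rejected.* Fix $k$ and put
$$r_k'=r_k/\nu,\qquad B=1+\mathrm ir_k'\lambda,\qquad E_k=BX_k,\qquad\ell=\langle E_k,\cdot\rangle_{\mathcal L},\qquad\ell_k^*=\ell(BZ_k).$$
We claim that
$$\sup_j\max\{\ell(Z_j),\ell(X_j)\}<\ell_k^*.\tag{23}$$

By Step 1, $\ell_k^*=1+O(\epsilon)$. Both $\ell(Z_j)$ and $\ell(X_j)$ equal $\int_0^1\cos((\tau_j-\tau_k)\lambda)\,d\lambda+O(\epsilon)$. When $|\tau_j-\tau_k|>1$, the integral is at most $\sin1<0.85$. For small $\epsilon$, the corresponding terms in (23) are thus at most $0.9$, while $\ell_k^*>0.9$.

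It remains to treat the finite interval of indices $W=\{j:|\tau_j-\tau_k|\le1\}$. Choose the arguments of our polynomials continuously in $\lambda$, with value zero at $\lambda=0$. By (22),
$$\arg Z_{j+1}-\arg Z_j=\lambda\big(r_j+O(r_j^3)\big),\qquad\arg X_{j+1}-\arg X_j=\lambda\big(r_{j+1}+O(r_j^3)\big).$$
Both increments are positive for $\lambda>0$, since $r_{j+1}\ge\nu r_j$ and $\epsilon$ is small. For $j\in W$, the arguments of $Z_j$ and $X_j$ differ from those of $X_k$ and $E_k$ by at most $1+O(\epsilon)<\pi/2$. This has three consequences for $j\in W$.

(i) The difference
$$\ell(BZ_{j+1})-\ell(BZ_j)=\alpha_j\int_0^1\lambda|B|^2|X_k||X_j|\sin(\arg X_k-\arg X_j)\,d\lambda$$
has the sign of $k-j$. Hence $\ell(BZ_j)\le\ell_k^*$, with strict inequality if $j<k$.

(ii) If $j\le k$, then $0<\arg E_k-\arg Z_j<\pi/2$ for $\lambda>0$. Hence $\ell(\mathrm i\lambda Z_j)>0$, that is, $\ell(Z_j)<\ell(BZ_j)$.

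(iii) We have $\ell(\lambda^2Z_j)\ge0$. Since $0<\alpha_j\le r_j$, it follows that
$$\ell(Z_{j+1})\le\ell\big((1+\mathrm i\alpha_j\lambda)Z_j\big)\le\max\{\ell(Z_j),\ell(X_j)\}.$$

Every block sums to at least $2$, so $r_j\le r_k'$ on $W$. Therefore
$$X_j=\Big(1-\frac{r_j}{r_k'}\Big)Z_j+\frac{r_j}{r_k'}BZ_j$$
is a convex combination. Its weight on $Z_j$ is positive when $j\ge k$.

For $j<k$ in $W$, (i) and (ii) give $\ell(Z_j)<\ell_k^*$ and $\ell(X_j)<\ell_k^*$. Also $\ell(Z_k)<\ell_k^*$ by (ii). If $j\ge k$ lies in $W$ and $\ell(Z_j)<\ell_k^*$, then $\ell(X_j)<\ell_k^*$ by (i), and $\ell(Z_{j+1})<\ell_k^*$ by (iii). Induction proves (23).

*Step 3: the operator.* Choose $b_k\in[0.9,\ell_k^*)$ at least as large as the supremum in (23). Let $\chi:\mathbb R\to\mathbb R$ be convex and $C^\infty$, zero on $(-\infty,0]$ and positive elsewhere. Choose $\kappa_k>0$ with $\kappa_k\chi(\ell_k^*-b_k)>r_k'\|Az^k\|^2$, and define
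$$f(c,F)=\sum_k\kappa_k\,\chi\big(\langle E_k,F\rangle_{\mathcal L}-b_k\big),\qquad T=A+\nabla f.$$

We have $E_k\rightharpoonup0$, $\|E_k\|\le2$, and $b_k\ge0.9$. So on any ball of radius $1/4$, all but finitely many terms vanish. Thus $f$ is convex and $C^\infty$, and $T$ is monotone and $C^\infty$.

By the choice of $b_k$, both $f$ and $\nabla f$ vanish at $0$ and at every $z^j$ and $x^j$. In particular, $T=A$ at these points. The stepsize $r_k$ passes the test at $z^k$, because $\langle Az^k,Ax^k\rangle=\|Az^k\|^2$ and $\Delta r_k\le1$.

The trial point $\tilde x^k=z^k-r_k'Az^k$ has second component $BZ_k$. By convexity and the choice of $\kappa_k$,
$$\langle z^k-\tilde x^k,T\tilde x^k\rangle\le r_k'\|Az^k\|^2+f(z^k)-f(\tilde x^k)<0.$$
So $r_k'$ fails, and the algorithm applied to $T$ generates the trajectory of Step 1.

Finally, suppose $Tz=0$. Skewness gives $\langle\nabla f(z),z\rangle=0$, and convexity then gives $f(z)\le f(0)=0$. Since $f\ge0$, we obtain $\nabla f(z)=0$. Hence $Az=0$ and $z=0$. ∎

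In finite dimension, continuity and norm-to-weak continuity coincide. The last example shows that Theorem 1 fails under the weaker notion. It satisfies Assumption 5 with $\mathcal P=\{1\}$.

**Proposition 1.** *There is a strongly monotone, norm-to-weak continuous operator $T:\ell^2\to\ell^2$, which has a zero, with the following property. For $\rho=\Delta=1$, $\nu=\beta=1/2$, and a suitable starting point, the sequence (21) converges strongly to a point that is not a zero of $T$.*

*Proof.* We use three facts from [3, Chapters 21, 22 and 25].

- A nonempty monotone graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.
- Adding a bounded monotone linear operator preserves maximal monotonicity.
- A maximal monotone operator is surjective if it has bounded domain or is strongly monotone.

Let $e_0,e_1,\dots$ be the standard basis. Put $r_k=8^{-k}$, $c_1=1$, and $c_{k+1}=(1-r_k/2)c_k$. Then $c_k\downarrow c_\infty>0.9$. For each level $k\ge1$, prescribe three values $b=Ta$:

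| $a$ | $b$ |
|---|---|
| $c_ke_0$ | $c_ke_0+e_k$ |
| $c_k(1-r_k)e_0-r_ke_k$ | $c_k(1-r_k)e_0$ |
| $c_k(1-2r_k)e_0-2r_ke_k$ | $c_k(1-2r_k)e_0-e_k$ |

The intervals $[c_k(1-2r_k),c_k]$ are nested, and the one of level $k+1$ lies in $[c_k(1-3r_k/4),\,c_k(1-r_k/2)]$. Take two distinct prescribed pairs $(a,b)$ and $(\tilde a,\tilde b)$, and let $k$ be the smaller of their levels. Their $e_0$-coordinates then differ by some $d\ge c_kr_k/4\ge r_k/5$.

In coordinate $j\ge1$, all pairs lie in the monotone set $\{(0,0),(0,1),(-r_j,0),(-2r_j,-1)\}$. With $\Lambda=\operatorname{diag}(1,r_1^2,r_2^2,\dots)$, we obtain
$$\langle a-\tilde a,b-\tilde b\rangle\ge d^2,\qquad\|a-\tilde a\|^2\le201d^2,\qquad\langle\Lambda(b-\tilde b),b-\tilde b\rangle\le101d^2.$$
For sufficiently small $\mu>0$, the pairs $(b',\,a-\mu\Lambda b')$ with $b'=b-\mu a$ therefore form a monotone graph with bounded domain. Let $V$ be a maximal monotone extension with bounded domain.

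The operator $V+\mu\Lambda$ is maximal monotone, surjective, and strictly monotone. Its inverse $U$ is thus single-valued, everywhere defined, and maximal monotone, with bounded range. By (F1), $U$ is norm-to-weak continuous. The operator $T=U+\mu I$ is strongly monotone, has a zero, and takes the prescribed values.

At $z^k=c_ke_0$, the stepsize $r_k$ passes, since $c_k^2(1-r_k)\ge r_k(c_k^2+1)$. The stepsize $2r_k$ fails, since $c_k^2(1-2r_k)-1<0$. So (21) gives $z^{k+1}=c_{k+1}e_0$. Starting from $z^1=e_0$, we get $z^k\to c_\infty e_0$ and $Tz^k\rightharpoonup c_\infty e_0$. Hence $T(c_\infty e_0)=c_\infty e_0\ne0$. ∎
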